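# A Square-Root Law for Active Sequential Learning with Changing Pools

Claude

*Autonomous unpublished manuscript*

## Abstract

Bu, Lu and Veeravalli ask for the fewest labels that keep the excess risk below $\varepsilon$ at every step, when a new unlabeled pool arrives at each step and the parameter drifts by at most $\rho$. For linear regression, we compare online learners with the best design planned with knowledge of all the pools. Suppose the pools share a catalog of samples and their Fisher information has eigenvalues in $[m,L_b]$. We prove that the optimal dimension-free competitive ratio is, up to universal constants,
$$\Lambda=\sqrt{\min\Big\{\frac{L_b}{m},\ 1+\frac{\sqrt{2\varepsilon/m}}{\rho}\Big\}}.$$
The lower bound holds for randomized learners that adapt to the labels, in every dimension $d\ge\Lambda^2$, with at most $2d$ distinct samples. A deterministic algorithm matches it on every catalog, apart from the cost of rounding. Sampling by the Fisher information ratio cannot match it, whatever sample sizes are used.

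## 1 Introduction

A recommendation system faces two kinds of change. Preferences drift, and so does the popularity of the items on which the system is judged. A rating bought today may be useful next week, provided that it is still accurate and concerns an item that is then in demand.

Bu, Lu and Veeravalli [1] model both changes. At time $t$ the learner receives a pool $\mathcal S_t$, queries $K_t$ labels, and must have expected excess risk at most $\varepsilon$ on that pool. The true parameter satisfies
$$\|\theta_t^*-\theta_{t-1}^*\|_2\le\rho .\tag{1}$$
Their algorithm samples according to the Fisher information ratio of the current pool, which is rate optimal for a single linear regression task [1, Remark 1]. We ask how close the *total* number of labels can come to the minimum that the sequence of pools requires.

Two numbers govern the answer:
$$\kappa=\frac{L_b}{m},\qquad \mu=\frac{\sqrt{2\varepsilon/m}}{\rho}.$$
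The first is the condition number in the assumptions of [1]. The second is the number of steps that the drift needs to produce excess risk $\varepsilon$ in a direction of curvature $m$. Thus $\Lambda=\sqrt{\min\{\kappa,1+\mu\}}$.

The problem has three difficulties: 1) information about different directions expires at different speeds; 2) combining estimates of different ages by least squares can amplify the drift, so some labels are useful only when bought together; 3) the learner does not know which combinations later pools will need.

We show that every online learner needs $\Omega(\Lambda)$ times the labels of a planner on some sequence of pools (Theorem 1). We give an algorithm that needs $O(\Lambda)$ times as many on every sequence, with no logarithmic factor (Theorem 2). In comparison, the sample size rule of [1] can lose a factor of order $\mu$. Its sampling distribution can lose a factor of order $\mu^{2/3}$ under any sample size rule (Proposition 1).

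### 1.1 Related Work

The closest work is [1], which builds on the passive framework of Wilson, Veeravalli and Nedić [2] and the single-task optimality theorem of Chaudhuri et al. [3]. These papers do not bound the total label count against the optimum for the sequence. Active learning with a drifting target is studied in [4, 5], and with shifting domains in [6]. Those guarantees concern cumulative mistakes or regret, whereas ours is imposed at every step.

In *online experimental design*, competitive ratios are known when experiments arrive online under a budget [7], and guarantees are known against a fixed D-optimal allocation [8]. Information does not expire in these models. Without drift, our criterion likewise becomes a family of covering constraints on the cumulative design. Online covering linear and semidefinite programs with $N$ variables admit ratio $O(\log N)$ [9, 10]. Theorem 1 shows that drift can raise the ratio to $\Omega(\sqrt N)$ with $N$ distinct samples.

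Our lower bound borrows a cost structure from *non-clairvoyant joint replenishment*: there are $k^2$ items and a shared setup cost $k$ [11, 12]; see also [13]. Labels have no setup cost, and the new point is that drift creates one. Our upper bound uses regularization as in [14], the be-the-leader argument [15], and the comparator analysis of gradient descent [16]. We combine them by placing the comparator distance inside the regularizer.

Section 2 fixes the model and Section 3 gives the algorithm. Section 4 states the guarantees, Section 5 examines the rules of [1], and Section 6 concludes. The proofs are in the Appendices.

## 2 Problem Setting

We write $\|x\|_Q^2=x^\top Qx$. For a matrix $D$, $\|D\|$ is the operator norm. For $V\succ0$, let
$$[D]_V=\sqrt{\mathrm{Tr}(DV^{-1}D^\top)} .$$
Its square is jointly convex in $(D,V)$. The letters $c,C$ denote positive universal constants.

Let $\mathcal X\subset\mathbb R^d$ be a finite *catalog*. Querying $x\in\mathcal X$ at time $t$ returns $x^\top\theta_t^*$ plus independent $\mathcal N(0,1)$ noise. Repeated queries are allowed, as in [1]. A path $(\theta_t^*)$ in $\mathbb R^d$ is *admissible* if it satisfies (1), where $\rho>0$.

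A *design* is a vector $w\in\mathbb R_+^{\mathcal X}$. Its size is $|w|=\sum_xw_x$, and its information is $I_w=\sum_xw_xxx^\top$. The pool $\mathcal S_t$ is a finite multiset, and $U_t$ is the uniform distribution on it.

**Assumption 1.** Every pool has support $\mathcal X$ and satisfies $mI\preceq I_{U_t}\preceq L_bI$.

The items therefore stay the same while their frequencies change. The excess log loss of $\hat\theta_t$ is $\frac12\|\hat\theta_t-\theta_t^*\|_{I_{U_t}}^2$. The *mean tracking criterion* of [1] requires its expectation to be at most $\varepsilon$.

An *online learner* knows $\mathcal X,m,L_b,\rho,\varepsilon$ and sees $\mathcal S_t$ at time $t$. It may randomize, and it may choose each query, and when to stop, using all earlier labels. It is *valid* if it meets the criterion at every step, for every admissible path and every pool sequence satisfying Assumption 1.

A *planner* knows $\mathcal S_1,\dots,\mathcal S_T$ in advance. It fixes its queries for all steps, possibly at random, before seeing any label. Its estimate at time $t$ may be any function of the data up to time $t$. Let $\mathrm{OPT}_T$ be the infimum of the expected total number of labels, over planners that meet the criterion for all $t\le T$ and all admissible paths.

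From now on we multiply the samples by $\sqrt{2\varepsilon/m}$ and divide the parameters by the same number. With $Q_t=I_{U_t}/(2\varepsilon)$ in the new units, the assumptions and the criterion become
$$I\preceq Q_t\preceq\kappa I,\qquad \|\theta_t^*-\theta_{t-1}^*\|_2\le\frac1\mu,\qquad \mathbb E\|\hat\theta_t-\theta_t^*\|_{Q_t}^2\le1.\tag{2}$$

## 3 Algorithm

The algorithm keeps a regularized guess of a planner's purchases. This guess splits the current task into parts that expire at different speeds. Each part is answered from a stored estimate if that estimate is accurate enough. Otherwise the part is measured afresh, and the stored estimate takes a gradient step. These steps are Euclidean contractions, so they never amplify the drift.

**Buying a design.** Let $I_w\succ0$. A basic optimal solution of $\min\{|w'|:w'\ge0,\ I_{w'}=I_w\}$ has at most $d(d+1)/2$ nonzero entries. To *buy* $w$ is to round this solution up, query it, and compute least squares from the new labels. This uses at most $|w|+d(d+1)/2$ labels. The estimate has mean $\theta_t^*$ and covariance at most $I_w^{-1}$.

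**Base design.** Let $a$ be a smallest design with $\mathrm{Tr}\,I_a^{-1}\le1$, and put $A=I_a$ and $\beta=|a|$. Then $a$ minimizes $\mathrm{Tr}\,I_w^{-1}$ among designs of size $\beta$. Differentiating from $a$ towards $\beta w/|w|$ gives
$$\mathrm{Tr}\,A^{-1}=1,\qquad \mathrm{Tr}(A^{-2}I_w)\le|w|/\beta\quad\text{for every design }w.\tag{3}$$

**Schedules.** Let $J$ be the least integer with $2^{J-1}\ge\Lambda$, so that $2^J<4\Lambda$. Put $\omega_j=\lceil13\mu2^{-j}\rceil$ for $0\le j\le J+1$. For each *scale* $j=0,\dots,J$, put
$$G_j=16(J-j+1)^2,\qquad W_j=\lceil\mu2^{-j}/G_j\rceil .$$
At scale $j$, cut time into consecutive *blocks* of length $W_j$, and let $B_j(s)$ be the block containing $s$. Blocks of different scales are regarded as distinct.

A *schedule* $z$ at time $t$ consists of a design $v_s\ge a/\omega_0$ for each $s\le t$, and a design $w_B$ for each block that has begun. At scale $j$ we require $w_B\ge2^{-j}a$ and $|w_B|\le4^j\beta$. Let $\mathcal K_t$ be the set of schedules for which, for every $s\le t$, there are matrices $H,D_0,\dots,D_J$ with
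$$Q_s^{1/2}=H+\sum_{j=0}^JD_j,\qquad [H]_{I_{v_s}}\le1,\qquad [D_j]_{I_{w_{B_j(s)}}}\le1,\qquad \|D_j\|\le2^j.\tag{4}$$
This set is closed and convex. It is nonempty, since we may take $v_s=\kappa a$ and $D_j=0$.

**Trackers.** Each block $B$ of scale $j$ has one *tracker* for each level $l=0,\dots,j$, with budget $b_{j,l}=8^l2^{-j}\beta$. A tracker holds two matrices, initially $R=I$ and $\Sigma=(4^lA)^{-1}$. It is initially *closed*. Once *opened*, it also holds an estimate $\vartheta$. Define
$$X_l(w)=4^lA+I_w,\qquad \delta_{B,l}(X)=\mathrm{Tr}\,\Sigma-2\,\mathrm{Tr}(RX^{-1})+\mathrm{Tr}\,X^{-1}.$$
Informally, $\delta_{B,l}(X)$ is the mean squared distance between the tracker's noise and that of an ideal estimate with information $X$.

**Regularizer.** For a block of scale $j$, writing $X_l=X_l(w)$, let
$$\psi_B(w)=28\cdot2^j|w|-\sum_{l=0}^j4^jb_{j,l}\Big[5\big(4^{-l}-\mathrm{Tr}\,X_l^{-1}\big)+\delta_{B,l}(X_l)\Big]-\sum_{l\text{ closed}}4^l\beta\min\Big\{1,\frac{8|w|}{b_{j,l}}\Big\}.\tag{5}$$
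The objective is
$$\Psi(z)=4\sum_{s\le t}|v_s|+\sum_{j=0}^JG_j^2\sum_{B\text{ of scale }j}\psi_B(w_B),$$
where the last sum is over blocks that have begun. It changes whenever a tracker changes. It is continuous and coercive on $\mathcal K_t$, and it is convex by Lemma 2 below.

> **Algorithm 1** (time $t$)
>
> **Input:** The pool $\mathcal S_t$ and the trackers, including new ones for blocks that begin at $t$.
>
> 1. Find a minimizer $\bar z$ of $\Psi$ on $\mathcal K_t$. Let $\bar v$ and $\bar w_j$ be its designs for time $t$ and for $B_j(t)$. Choose $H,D_j$ satisfying (4) for $s=t$. In each $B_j(t)$, *select* the tracker whose level $l_j$ satisfies $b_{j,l_j}/8<|\bar w_j|\le b_{j,l_j}$.
> 2. If some selected trackers are closed, buy $\sum G_j^24^{l_j}a$, summed over their scales. Open them, and set each of their estimates $\vartheta$ to the result.
> 3. Call scale $j$ *due* if its selected tracker has $\mathrm{Tr}(D_j\Sigma D_j^\top)>12$. Buy $4\bar v+\sum_{j\text{ due}}G_j^2\bar w_j$, and call the result $\check\theta$.
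> 4. Let $\tilde\theta_j=\check\theta$ if $j$ is due. Otherwise let $\tilde\theta_j$ be the selected tracker's estimate. Set $\hat\theta_t=Q_t^{-1/2}\big(H\check\theta+\sum_jD_j\tilde\theta_j\big)$.
> 5. For each due scale, put $P=4^{-j}D_j^\top D_j$ and update its selected tracker:
> $$\vartheta\leftarrow(I-P)\vartheta+P\check\theta,\qquad R\leftarrow(I-P)R,\qquad \Sigma\leftarrow(I-P)\Sigma(I-P)+PI_{\bar w_j}^{-1}P .$$
>
> **Output:** $\hat\theta_t$.

The level in Step 1 exists because $b_{j,0}\le|\bar w_j|\le b_{j,j}$. All queries are determined by the pools seen so far.

## 4 Theoretical Performance Guarantees

### 4.1 A Lower Bound for All Online Learners

**Theorem 1.** *Suppose $\varepsilon\le1/d$ and $\Lambda_d=\min\{\Lambda,\sqrt d\}\ge6$. There is a catalog of at most $2d$ samples with the following property. For every valid online learner and every $T\ge\mu$, some pool sequence satisfying Assumption 1 gives, on the path $\theta_t^*\equiv0$,*
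$$\mathbb E\sum_{t\le T}K_t\ \ge\ c\,\Lambda_d\max\Big\{\mathrm{OPT}_T,\ \frac{T}{\mu\varepsilon}\Big\}.$$

In the construction, the informative sample for each coefficient also depends strongly on a nuisance coefficient. One expensive reference batch calibrates all the nuisance coefficients, but drift soon spoils the calibration. A planner shares each calibration among the next $k\asymp\Lambda_d$ demands, which an online learner cannot identify.

### 4.2 Comparison with a Planner

The next lemma turns any planner into a cheap schedule, even if its estimator is nonlinear.

**Lemma 1.** *Suppose a planner meets the criterion up to time $T$ with $K$ expected labels. Then some schedule in $\mathcal K_T$ satisfies*
$$\sum_{s\le T}|v_s|\le7\Lambda K,\qquad \sum_{B\text{ of scale }j}|w_B|\le154\,G_jK\quad(0\le j\le J).$$

### 4.3 Total Sample Size

The regularizer is chosen so that each purchase raises its minimum by at least the size of the purchase. The Bregman divergence of $\mathrm{Tr}\,X^{-1}$ is
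$$\mathcal B(X,Y)=\mathrm{Tr}\,X^{-1}-\mathrm{Tr}\,Y^{-1}+\mathrm{Tr}\big(Y^{-2}(X-Y)\big)=\big\|(X^{-1}-Y^{-1})X^{1/2}\big\|_F^2 .$$

**Lemma 2.** *Let $B$ be a block of scale $j$. The following hold for all designs $w$.*

*(a) At all times $\psi_B(w)\le28\cdot2^j|w|$. When the block begins, $\psi_B(w)\ge0$.*

*(b) At all times and for each $l$, the function $\psi_B(w)-2\cdot4^jb_{j,l}\,\mathrm{Tr}\,X_l(w)^{-1}$ is convex.*

*(c) When Step 5 updates the tracker of level $l$, the change in $\psi_B(w)$ is at least*
$$b_{j,l}-2\cdot4^jb_{j,l}\,\mathcal B\big(X_l(w),X_l(\bar w_j)\big).$$

**Theorem 2.** *Algorithm 1 is valid for every catalog. For every pool sequence satisfying Assumption 1 and every $T$,*
$$\sum_{t\le T}K_t\le C\Lambda\,\mathrm{OPT}_T+d(d+1)T .$$

**Remark 1.** The last term comes only from rounding. Fix $d,\kappa,\mu$ with $d\ge\Lambda^2\ge36$. For small enough $\varepsilon$, this term is less than half of the bound in Theorem 1, uniformly in $T$. Hence the factor $\Lambda$ is optimal up to a universal constant, even among learners that are allowed the same additive term.

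## 5 Examples

### 5.1 The Sample Size Rule

With the bound $b(\tau^2,\Delta,K)=C_1\tau^2/K+C_2(\Delta/K)^2$ given in [1], the sample size rule of that paper takes at least $C_1d/(2\varepsilon)$ labels at every step.

Let $d=\kappa=1$ and $\varepsilon\le1$, and let the catalog be the single sample $\sqrt{2\varepsilon}$. A planner can query $\lceil1/\varepsilon\rceil$ labels once every $\lceil\mu/2\rceil$ steps. Its variance and its bias are both at most $1/2$, so (2) holds. For $T\ge\mu$ the rule therefore loses a factor $\Omega(\mu)$, although $\Lambda=1$.

### 5.2 The Sampling Distribution

The queries in [1] are drawn from $\bar\Gamma_t=\alpha_t\Gamma_t^*+(1-\alpha_t)U_t$, where the distribution $\Gamma_t^*$ minimizes the Fisher information ratio $\mathrm{Tr}(I_\Gamma^{-1}I_{U_t})$. Better sample sizes alone cannot reach the ratio $\Lambda\le\sqrt{1+\mu}$.

**Proposition 1.** *Let $n\ge2$ be an integer, $\mu=n^3$, $\kappa=5\mu^2$, $\varepsilon\le n^{-2}$ and $T\ge\mu$. There is a constant pool sequence in $\mathbb R^2$ with the following property. Every learner that meets the criterion and draws its queries independently from $\bar\Gamma_t$ has*
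$$\mathbb E\sum_{t\le T}K_t\ge c\,\mu^{2/3}\,\mathrm{OPT}_T$$
*on the zero path. This holds for all $\alpha_t\in[0,1]$, all sample size rules and all estimators.*

## 6 Conclusions

For linear regression in the model of [1], the dimension-free price of not knowing future pools is $\Theta(\Lambda)$. Attaining it requires changing both the sample sizes and the sampling distribution of [1].

The upper bound assumes a common catalog and a known drift bound, and its benchmark is a design fixed before the labels are seen. Its constant is large, and its convex program grows with time. We do not determine the optimal ratio when $d$ is much smaller than $\Lambda^2$, or the ratio against planners that also adapt to labels.

## References

[1] Y. Bu, J. Lu, V. V. Veeravalli. Active and adaptive sequential learning. arXiv:1805.11710.

[2] C. Wilson, V. V. Veeravalli, A. Nedić. Adaptive sequential stochastic optimization. arXiv:1610.01970.

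[3] K. Chaudhuri, S. Kakade, P. Netrapalli, S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. NIPS, 2015.

[4] E. Moroshko, K. Crammer. Selective sampling with drift. arXiv:1402.4084.

[5] S. Hanneke, V. Kanade, L. Yang. Learning with a drifting target concept. arXiv:1505.05215.

[6] Y. Chen, H. Luo, T. Ma, C. Zhang. Active online learning with hidden shifting domains. arXiv:2006.14481.

[7] R. Eghbali, J. Saunderson, M. Fazel. Competitive online algorithms for resource allocation over the positive semidefinite cone. arXiv:1802.01312.

[8] Universal designs: Optimal algorithms for online D-optimal design of experiments. arXiv:2612.44108.

[9] N. Buchbinder, J. Naor. Online primal-dual algorithms for covering and packing. *Math. Oper. Res.* 34, 2009.

[10] N. Elad, S. Kale, J. Naor. Online semidefinite programming. ICALP, 2016.

[11] Y. Azar, A. Ganesh, R. Ge, D. Panigrahi. Online service with delay. STOC, 2017.

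[12] N. M. Le, S. W. Umboh, N. Xie. The power of clairvoyance for multi-level aggregation and set cover with delay. SODA, 2023.

[13] T. Ezra, S. Leonardi, M. Pawłowski, M. Russo, S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809.

[14] N. Buchbinder, S. Chen, J. Naor. Competitive analysis via regularization. SODA, 2014.

[15] A. Kalai, S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.* 71, 2005.

[16] N. Cesa-Bianchi, P. Long, M. Warmuth. Worst-case quadratic loss bounds for prediction using linear functions and gradient descent. *IEEE Trans. Neural Netw.* 7, 1996.

[17] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.

[18] M. Sion. On general minimax theorems. *Pacific J. Math.* 8, 1958.

## A Proof of Theorem 1

Write samples as $x=\sqrt{2\varepsilon}\,\varphi$, so that $Q_t=\mathbb E_{U_t}\varphi\varphi^\top$. To query $\varphi$ *with strength* $y$ is to query it $\lceil y/(2\varepsilon)\rceil$ times. This estimates $\varphi^\top\theta_t^*$ with variance at most $1/y$.

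**A two-point bound.** Suppose a learner meets the criterion at time $t$ on the zero path and on a path $(\theta_s)$ with $\|\theta_t\|_{Q_t}^2\ge18$. By Markov's inequality, the event $\|\hat\theta_t\|_{Q_t}<2$ has probability at least $3/4$ on the first path and at most $1/4$ on the second. By Pinsker's inequality, the KL divergence between the two laws is at least $1/2$. The chain rule then gives
$$\mathbb E_0\sum_{s\le t}\ \sum_{\varphi\text{ queried at }s}(\varphi^\top\theta_s)^2\ge\frac1{2\varepsilon},\tag{6}$$
where $\mathbb E_0$ refers to the zero path and queries are counted with multiplicity.

**The catalog.** Let $k$ be the largest power of two with $k\le\Lambda_d/3$, and let $n=k^2$. Then $k\ge2$, $k>\Lambda_d/6$, $9k^2\le\min\{d,\kappa\}$ and $8k^2\le\mu$. Take an orthonormal basis $e_1,\dots,e_n,f_1,\dots,f_n,g_1,\dots,g_{d-2n}$ and a Hadamard matrix $(\mathsf h_{il})$ of order $n$. The $d+n$ vectors $\varphi$ are
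$$p_i=2k\,e_i,\qquad c_i=k^{3/2}(e_i+kf_i),\qquad r_i=k^2\sum_l\mathsf h_{il}f_l,\qquad q_i=d\,g_i .$$

**The pools.** The pool with *target* $i$ gives frequency $1/(4n)$ to each $p_l$, frequency $k^{-6}$ to each $c_l$ and $r_l$, and frequency $d^{-2}$ to each $q_l$. The remaining mass lies in $[1/2,3/4]$ and is added to $p_i$. These frequencies are rational, so they define a multiset.

Before the remaining mass is added, the vectors $p_l,r_l,q_l$ contribute exactly $I$ to $Q_t$. The vectors $c_l$ contribute at most $k^{-3}(1+k^2)I\preceq I$. Hence
$$I+2k^2e_ie_i^\top\preceq Q_t\preceq2I+3k^2e_ie_i^\top\preceq\kappa I .\tag{7}$$

Cut time into *rounds* of length $h=\lfloor\mu/(8k^2)\rfloor\ge\mu/(16k^2)$. There are $N=\lceil T/h\rceil\ge k^2$ rounds. Each round has one target, drawn independently and uniformly from $\{1,\dots,n\}$.

**The planner.** Querying every $r_l$ with strength $20/n$ estimates every $f$-coordinate with variance at most $1/(20k^4)$. Querying $c_i$ with strength $20/k$ at the same step then estimates the $e_i$-coordinate with variance at most $1/(10k^2)$.

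At the start of every group of $k$ rounds, the planner does this for the targets of that group. This takes at most $20/\varepsilon+2d\le22/\varepsilon$ labels. The parameter moves by at most $1/(8k)$ during the group.

At the start of every group of $k^2$ rounds, it does this for all $n$ coordinates, and also queries every $q_l$ with strength $20/d$. This takes at most $22k/\varepsilon$ labels and estimates the whole parameter with total variance at most $1/5$. The parameter moves by at most $1/8$ during the group.

The planner outputs its latest whole estimate, with the target coordinate replaced by its estimate from the current group of $k$ rounds. By (7) and $2+3k^2\le4k^2$,
$$\mathbb E\|\hat\theta_t-\theta_t^*\|_{Q_t}^2\le2\Big(\frac15+\frac1{64}\Big)+4k^2\Big(\frac1{10k^2}+\frac1{64k^2}\Big)<1 .$$
There are at most $2N/k$ short groups and $2N/k^2$ long groups. Thus, for every target sequence,
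$$\mathrm{OPT}_T\le\frac{88N}{k\varepsilon}.\tag{8}$$

**The online learner.** Fix the targets. Let $t$ be the first step of a round with target $i$. Let $\gamma_s$ rise linearly from $0$ at time $t-70kh$ to $1$ at time $t$. Let $\gamma_s'$ rise linearly from $0$ at time $t-70h$ to $1$ at time $t$. Both are constant outside these intervals. For $s\ge1$, put
$$\theta_s=\frac3k\Big(\gamma_se_i-\frac{\gamma_s'}kf_i\Big).$$
Each increment has norm at most $3\sqrt2/(70k^2h)\le48\sqrt2/(70\mu)<1/\mu$, so the path is admissible. By (7), $\|\theta_t\|_{Q_t}^2\ge18$. The only products that can be nonzero are
$$(p_i^\top\theta_s)^2=36\gamma_s^2,\qquad (c_i^\top\theta_s)^2=9k(\gamma_s-\gamma_s')^2,\qquad (r_l^\top\theta_s)^2=9\gamma_s'^2 .$$
The middle one vanishes at $s=t$. Let $K_s^{(i)}$ count the queries of $p_i$ and $c_i$ at time $s$. Then (6) gives
$$\frac1{2\varepsilon}\le36\sum_{t-70h<s\le t}\mathbb E_0K_s+36k\sum_{t-70kh<s<t}\mathbb E_0K_s^{(i)} .$$

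Now average over the targets. On the zero path, the queries before time $t$ are independent of the target revealed at time $t$. So the average of $\mathbb E_0K_s^{(i)}$ is at most $k^{-2}$ times that of $\mathbb E_0K_s$ for $s<t$.

Sum over the $N$ rounds. Each step lies in at most $70$ windows of the first kind and at most $70k$ of the second. Therefore
$$\frac N{2\varepsilon}\le5040\ \mathbb E\sum_{s\le T}K_s .$$
Some target sequence thus costs at least $N/(10080\,\varepsilon)$ expected labels. The theorem follows from (8), $N\ge8k^2T/\mu$ and $k>\Lambda_d/6$. ∎

## B Proof of Lemma 1

Let $u_s$ be the vector of the planner's expected query counts at time $s$, with $u_s=0$ outside $[1,T]$.

**Claim.** *Let $t\le T$, let $\omega\ge1$ be an integer, and let $V\succ0$ satisfy $V\succeq\sum_{t-\omega<s\le t}I_{u_s}$. Then some matrix $H$ has $[H]_V\le1$ and $\|Q_t^{1/2}-H\|\le\pi\mu/\omega$.*

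*Proof.* Put $r=\omega/(\pi\mu)$. Take $M\succ0$ with $\mathrm{Tr}\,M\le r^2$ and eigenvalues $\lambda_i$. Let $\xi$ have independent coordinates in the eigenbasis of $M$. The $i$th has density $\ell_i^{-1}\cos^2(\pi y/(2\ell_i))$ on $[-\ell_i,\ell_i]$, where $\ell_i=\pi\sqrt{\lambda_i}$. This prior has Fisher information $M^{-1}$, and $\|\xi\|_2\le\omega/\mu$.

The path $\theta_s=\min\{1,(s-t+\omega)_+/\omega\}\,\xi$ is admissible. The Fisher information about $\xi$ in the data up to time $t$ is at most $V$.

We use the multivariate van Trees inequality [17]. For a Gaussian linear model with information $F$, and a continuously differentiable, compactly supported prior with finite information $F_0$, it states that every estimator satisfies $\mathbb E(\hat\xi-\xi)(\hat\xi-\xi)^\top\succeq(F+F_0)^{-1}$. By (2), and then by completing the square,
$$1\ge\mathrm{Tr}\big(Q_t(V+M^{-1})^{-1}\big)=\min_H\Big\{[H]_V^2+\mathrm{Tr}\big((Q_t^{1/2}-H)M(Q_t^{1/2}-H)^\top\big)\Big\}.$$
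The minimizer lies in the compact convex set $\{[H]_V\le1\}$. The expression in braces is continuous, convex in $H$ and affine in $M$. By Sion's theorem [18], the minimum over this set and the supremum over $M$ can be exchanged. This yields $H$ with $[H]_V^2+r^2\|Q_t^{1/2}-H\|^2\le1$. ∎

**Decomposition.** Fix $t\le T$ and $0<\eta\le\min\{2^{-J}/9,1/\omega_0\}$. For $0\le j\le J+1$, let
$$V_j=\eta A+\sum_{t-\omega_j<s\le t}I_{u_s}.$$
These matrices are nonincreasing in $j$. Since $\pi/13<1/4$, the Claim gives $H_j$ with $[H_j]_{V_j}\le1$ and $\|Q_t^{1/2}-H_j\|\le2^{j-2}$. If $\Lambda^2=\kappa$, we take $H_{J+1}=0$, which satisfies both bounds.

Because $Q_t\succeq I$, we have $\|H_0y\|_2\ge\frac34\|Q_t^{1/2}y\|_2$ for every $y$. Consequently
$$\mathrm{Tr}\,V_0^{-1}\le[Q_t^{1/2}]_{V_0}^2\le16/9 .\tag{9}$$
Replace $H_0$ by $Q_t^{1/2}$, and put $D_j=H_j-H_{j+1}$ and $H=H_{J+1}$. Then
$$Q_t^{1/2}=H+\sum_jD_j,\qquad \|D_j\|\le2^j,\qquad [D_j]_{V_j}\le3 .$$

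**The schedule.** For a block $B$ of scale $j$, set
$$w_B=2^{-j}a+9\sum_{\min B-\omega_j<s\le\max B}u_s .$$
For $t\in B$ we have $I_{w_B}\succeq9V_j$, so $[D_j]_{I_{w_B}}\le1$. If $|w_B|>4^j\beta$, replace $w_B$ by $4^ja$. This lowers its size, and $[D_j]_{4^jA}^2\le4^{-j}\|D_j\|^2\,\mathrm{Tr}\,A^{-1}\le1$.

Set $v_t=a/\omega_0$ if $\Lambda^2=\kappa$. Otherwise set $v_t=a/\omega_0+\sum_{t-\omega_{J+1}<s\le t}u_s$. In both cases $[H]_{I_{v_t}}\le1$, so the schedule lies in $\mathcal K_T$.

**Its size.** By (9) and the definition of $\beta$, the design that defines $V_0$ has size at least $\beta/2$. Let $\eta\to0$ and sum over the disjoint windows ending at $T,T-\omega_0,\dots$. This gives
$$\beta\lceil T/\omega_0\rceil\le2K.\tag{10}$$
If $\Lambda^2\ne\kappa$, then $\mu\le\Lambda^2$ and $\omega_{J+1}\le1+13\mu/(4\Lambda)\le5\Lambda$. So in both cases $\sum_t|v_t|\le2K+5\Lambda K\le7\Lambda K$.

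Next, $\omega_j\le13G_jW_j$, so each $u_s$ enters at most $14G_j$ blocks of scale $j$. These terms contribute at most $126G_jK$. Since also $\omega_0\le2^j\omega_j$, the terms $2^{-j}a$ contribute at most
$$2^{-j}\beta\lceil T/W_j\rceil\le\beta\,(13G_jT/\omega_0+1)\le28G_jK,$$
by (10). Adding the two contributions proves the lemma. ∎

## C Proof of Lemma 2

In Step 5 we have $0\preceq P\preceq I$. By induction, every tracker satisfies $\|R\|\le1$ and $\Sigma\succeq R(4^lA)^{-1}R^\top$. For $X=X_l(w)$, it follows that
$$\Sigma\succeq RX^{-1}R^\top .\tag{11}$$

**(a)** By (11), $\delta_{B,l}(X)\ge\mathrm{Tr}\big((R-I)X^{-1}(R-I)^\top\big)\ge0$. Also $\mathrm{Tr}\,X^{-1}\le4^{-l}$. Every subtracted term in (5) is therefore nonnegative, which gives the upper bound.

When the block begins, the bracket in (5) equals $6(4^{-l}-\mathrm{Tr}\,X^{-1})$. By the convexity of $\mathrm{Tr}\,X^{-1}$ and (3), this is at most $6\cdot16^{-l}|w|/\beta$. The level-$l$ term of the first sum is thus at most $6\cdot2^{j-l}|w|$. The level-$l$ term of the second sum is at most $8\cdot2^{j-l}|w|$. Together they sum to at most $28\cdot2^j|w|$.

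**(b)** Up to an additive constant, the negative of the bracket in (5) is
$$2\,\mathrm{Tr}\,X^{-1}+\mathrm{Tr}\big((2I+R+R^\top)X^{-1}\big).$$
Both terms are convex in $w$, because $2I+R+R^\top\succeq0$. The first term of (5) is linear, and its last sum is concave and is subtracted.

**(c)** Write $D=D_j$, $Y=X_l(\bar w_j)$ and $\sigma=\mathrm{Tr}(D\Sigma D^\top)>12$, with $R$ and $\Sigma$ taken before the update. The change in $\delta_{B,l}(X)$ is
$$\Delta=-2\,\mathrm{Tr}(P\Sigma)+\mathrm{Tr}(P^2\Sigma)+\mathrm{Tr}\big(P^2I_{\bar w_j}^{-1}\big)+2\,\mathrm{Tr}(PRX^{-1}).$$
By Cauchy–Schwarz and (11), $\mathrm{Tr}(DRX^{-1}D^\top)\le\sqrt\sigma\,[D]_X$. Using $P^2\preceq P$ and (4), we obtain
$$4^j\Delta\le-\sigma+1+2\sqrt\sigma\,[D]_X\le-\frac\sigma2+1+2[D]_X^2 .$$
A second application of Cauchy–Schwarz gives
$$[D]_X^2-[D]_Y^2=\mathrm{Tr}\big(D(X^{-1}-Y^{-1})X^{1/2}\,X^{-1/2}D^\top\big)\le2^j\sqrt{\mathcal B(X,Y)}\,[D]_X\le\tfrac12\,4^j\mathcal B(X,Y)+\tfrac12[D]_X^2 .$$
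Since $[D]_Y\le[D]_{I_{\bar w_j}}\le1$, this yields $[D]_X^2\le2+4^j\mathcal B(X,Y)$. Hence
$$4^j\Delta\le-1+2\cdot4^j\mathcal B(X,Y).$$
The change in $\psi_B(w)$ is $-4^jb_{j,l}\Delta$, which proves (c). ∎

## D Proof of Theorem 2

**Validity.** All designs and matrices in Algorithm 1 are independent of the labels, and different purchases have independent noise. By induction, the estimate of an open tracker at scale $j$ has covariance at most $\Sigma/G_j^2$.

Its bias $\mathbb E\vartheta-\theta_t^*$ is zero when it is opened. The drift adds at most $1/\mu$ per step to the norm of the bias, and an update multiplies the bias by the contraction $I-P$. Within the block, the bias therefore has norm at most $(W_j-1)/\mu\le2^{-j}/G_j$.

If scale $j$ is not due, it follows that $\mathbb E\|D_j(\tilde\theta_j-\theta_t^*)\|_2^2\le13/G_j^2$. If it is due, the same quantity is at most $1/G_j^2$ by (4). Likewise $\mathbb E\|H(\check\theta-\theta_t^*)\|_2^2\le1/4$. Minkowski's inequality gives
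$$\big(\mathbb E\|\hat\theta_t-\theta_t^*\|_{Q_t}^2\big)^{1/2}\le\frac12+\sum_{j=0}^J\frac4{G_j}\le\frac12+\frac{\pi^2}{24}<1 .$$

**Number of labels.** Let $\Phi_t$ be the minimum of the objective on $\mathcal K_t$ after Step 5 at time $t$, and let $\Phi_0=0$. We show that $\Phi_t-\Phi_{t-1}$ is at least the total size of the designs bought at time $t$. Let $\Psi$ be the objective in Step 1, and let $\Psi'$ be the objective after Step 2.

First, deleting $\bar v$ and the new blocks from $\bar z$ leaves a schedule in $\mathcal K_{t-1}$. The new blocks contribute a nonnegative amount by Lemma 2(a). Hence
$$\Psi(\bar z)\ge\Phi_{t-1}+4|\bar v| .\tag{12}$$

Second, opening a tracker removes one term from the last sum in (5). Since $|\bar w_j|>b_{j,l_j}/8$, that term is constant near $\bar z$. So $\bar z$ is a local minimizer of $\Psi'$ on $\mathcal K_t$, and by convexity it is a global one. Moreover,
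$$\Psi'(\bar z)=\Psi(\bar z)+\sum_{j\text{ opened}}G_j^24^{l_j}\beta .\tag{13}$$

Third, let
$$g(z)=\sum_{j\text{ due}}2G_j^24^jb_{j,l_j}\,\mathrm{Tr}\,X_{l_j}(w_{B_j(t)})^{-1}.$$
The function $g$ is differentiable, and $\Psi'-g$ is convex by Lemma 2(b). For $z\in\mathcal K_t$, the directional derivative of $\Psi'$ at $\bar z$ towards $z$ is nonnegative. It follows that
$$\Psi'(z)-\Psi'(\bar z)\ge g(z)-g(\bar z)-\langle\nabla g(\bar z),z-\bar z\rangle=\sum_{j\text{ due}}2G_j^24^jb_{j,l_j}\,\mathcal B\big(X_{l_j}(w_{B_j(t)}),X_{l_j}(\bar w_j)\big).$$
Add the changes made in Step 5, as bounded in Lemma 2(c). The Bregman terms cancel, and minimizing over $z$ gives
$$\Phi_t\ge\Psi'(\bar z)+\sum_{j\text{ due}}G_j^2b_{j,l_j}\ge\Psi'(\bar z)+\sum_{j\text{ due}}G_j^2|\bar w_j| .\tag{14}$$

Together, (12)–(14) cover both purchases at time $t$. Each purchase adds at most $d(d+1)/2$ labels through rounding, so
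$$\sum_{t\le T}K_t\le\Phi_T+d(d+1)T .$$

Finally, take any planner that meets the criterion with $K$ expected labels, and evaluate the final objective at the schedule of Lemma 1. By Lemma 2(a),
$$\Phi_T\le28\Lambda K+28\cdot154\,K\sum_{j=0}^JG_j^32^j .$$
The last sum is at most $16^3\,2^J\sum_{i\ge0}(i+1)^62^{-i}\le C\Lambda$. Taking the infimum over planners completes the proof. ∎

## E Proof of Proposition 1

We use the conventions of Appendix A. The catalog consists of
$$\varphi_1=(2\mu,0),\qquad \varphi_2=(0,n),\qquad \varphi_3=n(\mu,n),$$
with frequencies $1-n^{-2}-n^{-4}$, $n^{-2}$ and $n^{-4}$. Then $\mathrm{diag}(2\mu^2,1)\preceq Q_t\preceq5\mu^2I$. In the coordinates $y=(\mu\theta_1,n\theta_2)$, the three vectors measure $2y_1$, $y_2$ and $n(y_1+y_2)$. The Fisher information ratio is unchanged by this change of coordinates.

**The sampling distribution.** For a distribution $\Gamma$, let $F$ be the second moment matrix of these three linear forms, and let $v=(1,-1)$. By Cauchy–Schwarz,
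$$(F^{-1})_{11}\ge\frac1{v^\top Fv}=\frac1{4\Gamma_1+\Gamma_2}\ge\frac1{4(1-\Gamma_3)} .$$
The Fisher information ratio of $\Gamma$ is therefore at least $(1-2n^{-2})/(1-\Gamma_3)$.

For the distribution $(1-n^{-2},0,n^{-2})$, the three pool elements contribute at most $1$, $2n^{-2}$ and $n^{-2}$ to the ratio. Comparing the two bounds shows that $\Gamma_t^*$ gives $\varphi_3$ mass at most $5n^{-2}$. The same then holds for $\bar\Gamma_t$.

**The learner.** Let $y_2=0$, and let $y_1$ rise linearly from $0$ at time $t-3$ to $3$ at time $t$, staying constant otherwise. This path is admissible, and $\|\theta_t\|_{Q_t}^2\ge18$. Given the past, each query contributes at most $9(4+5)=81$ in expectation to the left side of (6). So
$$\mathbb E_0[K_{t-2}+K_{t-1}+K_t]\ge\frac1{162\,\varepsilon},$$
where $K_s=0$ for $s<1$. Summing over $t$ gives $\mathbb E_0\sum_{t\le T}K_t\ge T/(486\,\varepsilon)$.

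**The planner.** It queries $\varphi_3$ with strength $12/n^2$ at every step, and $\varphi_2$ with strength $12$ once every $\lceil n^2/4\rceil$ steps. This gives independent estimates of $y_1+y_2$ and $y_2$, each with variance at most $1/12$. The first is unbiased. The second has bias at most $1/4$, because $y_2$ moves by at most $n^{-2}$ per step.

The loss of an error $y$ is at most $4y_1^2+\frac14y_2^2+\frac14(y_1+y_2)^2$. The expected loss is therefore at most
$$4\Big(\frac16+\frac1{16}\Big)+\frac14\Big(\frac1{12}+\frac1{16}\Big)+\frac1{48}<1 .$$
Since $\varepsilon\le n^{-2}$ and $T\ge n^2$, the planner uses at most $42T/(n^2\varepsilon)$ labels. The ratio of the two label counts is at least $cn^2=c\mu^{2/3}$. ∎
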